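\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slof}{\overline{|\nabla f|}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\epsilon}

\title{Long Curves of Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curves of near-maximal slope of a semi-algebraic function that stay in the unit ball have uniformly bounded length. We determine how this bound grows with the degree. Over continuous semi-algebraic functions on $\R^n$, $n\ge2$, of degree at most $D\ge44$, the best bound lies between $(cD)^n$ and $(CD)^n$ for absolute constants $c,C>0$. This is one power of $D$ more than for polynomials. The lower bound comes from an analytic function without critical points, all of whose descending paths between two given hyperplanes are long. We also show that, for each fixed $n\ge2$ and $\delta>0$, piecewise linear functions with $D$ affine pieces have steepest descent curves of length $\Omega(D^{n-\delta})$ in the unit ball.
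\end{abstract}

\noindent{\bf Key words.} Descent, slope, trajectory length, semi-algebraic, piecewise linear

\section{Introduction}

The steepest way down need not be a short one. How long can it be? For a nonsmooth function $f$ on $\R^n$, the role of gradient trajectories is played by \emph{curves of near-maximal slope}. Their speed is the limiting slope $\slof$, a lower-semicontinuous substitute for the norm of the gradient, and $f$ falls along them at a rate of at least $\slof^2$. Drusvyatskiy, Ioffe, and Lewis \cite{DIL} constructed such curves under mild assumptions. They also showed that when $f$ is lower-semicontinuous and semi-algebraic, a single number $N$ bounds the lengths of all such curves in a given bounded set \cite[Theorem 4.18]{DIL}. Their argument, like its predecessors \cite{Kur,BDL,Ioffe} and its extension to sweeping processes \cite{DD}, does not say how large $N$ is.

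The answer is known for polynomials. D'Acunto and Kurdyka \cite{DK21} proved that a gradient trajectory of a polynomial of degree $D$ in the unit ball of $\R^n$ has length at most
\[
\nu(n)\big((3D-4)^{n-1}+2(3D-3)^{n-2}\big),
\]
with an explicit constant $\nu(n)$. Examples built from Chebyshev polynomials attain the order $D^{n-1}$; see \cite{DK06,DK21}. (Estimates of a different kind, under convexity or a Polyak--{\L}ojasiewicz inequality, appear in \cite{GBR}.) A continuous semi-algebraic function also has a degree, namely the least degree of a nonzero polynomial vanishing on its graph. We know of no earlier example whose descent curves have length of higher order than $D^{n-1}$ in this degree.

We show that the correct exponent is $n$. Let $N(n,D)$ be the supremum of the lengths of curves of near-maximal slope in the closed unit ball, taken over all continuous semi-algebraic functions on $\R^n$ of degree at most $D$. We prove that
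\begin{equation}\label{eq:main}
\tfrac12\,(D/16)^n\;\le\;N(n,D)\;\le\;6n\,(16D)^n\qquad\text{for all } n\ge2 \text{ and } D\ge44.
\end{equation}
The extra power has a simple source. The equation of the graph of a polynomial is linear in the function value. A general equation can have high degree in that variable, and can therefore present a fresh maze at each of about $D$ different heights. Our example is analytic and has no critical points. Moreover, \emph{every} continuous path that crosses a certain slab without increasing the function is long, so no other notion of continuous descent crosses it faster.

For piecewise linear functions every ingredient has degree one, and one might hope for a much smaller bound. A convenient benchmark is the plane: if each of $D$ affine pieces contributed a bounded length, the total would be $O(D)$. In fact a steepest descent curve in the unit disk can have length $D^{2-o(1)}$. More generally, for fixed $n\ge2$ and $\delta>0$, we construct piecewise linear functions with $D$ pieces having a steepest descent curve of length $\Omega(D^{n-\delta})$ in the unit ball. So the exponent in \eqref{eq:main} cannot be lowered even for this class. We do not determine the order for this class more finely than that.

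Several ideas are borrowed. The upper bound uses the talweg method of \cite{Kur,DK21}, applied to smooth hypersurfaces approximating the graph. The analytic example uses the Chebyshev chain of \cite{DK06,DK21}, familiar in optimization from Nesterov's functions \cite{GO}, and Nuij's device for splitting multiple roots \cite{Nuij}. The piecewise linear example reuses a few lines at many scales, as do the long monotone paths in line arrangements of Balogh, Regev, Smyth, Steiger, and Szegedy \cite{BRSSS}. Zanotti \cite{Zan} used those paths to build functions with few affine pieces and many regions of linearity. These two works count pieces of a graph. Here the pieces must also form one valley that descends throughout, and our construction does not invoke their theorems.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:upper} proves the upper bound, together with a version for lower-semicontinuous functions. Sections~\ref{sec:nash} and~\ref{sec:pl} contain the two constructions.

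\section{Preliminaries: Slope and degree}\label{sec:prelim}

\subsection{Descent curves}
We write $\|\cdot\|$ for the Euclidean norm and abbreviate lower-semicontinuous to lsc. Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lsc. The notions below, other than descent paths, are those of \cite{DIL}.

\begin{definition}[Slope]
At a point $\bar x$ where $f$ is finite, the \emph{slope} and the \emph{limiting slope} are
\[
|\nabla f|(\bar x):=\limsup_{x\to\bar x,\ x\ne\bar x}\frac{(f(\bar x)-f(x))^+}{\|\bar x-x\|},\qquad
\slof(\bar x):=\liminf_{(x,f(x))\to(\bar x,f(\bar x))}|\nabla f|(x).
\]
\end{definition}

\begin{definition}[Descent curves]
A \emph{descent path} is a continuous curve $\gamma\colon[a,b]\to\R^n$ with $f\circ\gamma$ nonincreasing. It is a \emph{steepest descent curve} if it is $1$-Lipschitz and $|(f\circ\gamma)'|\ge|\nabla f|(\gamma)$ a.e. It is a \emph{curve of near-maximal slope} if it is absolutely continuous and
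\[
\|\dot\gamma\|=\slof(\gamma)\quad\text{and}\quad(f\circ\gamma)'\le-\slof(\gamma)^2\qquad\text{a.e.}
\]
\end{definition}

For smooth $f$, every solution of $\dot\gamma=-\nabla f(\gamma)$ is a curve of near-maximal slope.

We need two facts about subdifferentials. A vector $v$ lies in the Fr\'echet subdifferential $\hat\partial f(x)$ exactly when $f-h$ has a strict local minimum at $x$ for some $C^1$ function $h$ with $\nabla h(x)=v$ \cite[Proposition 8.5]{RW}. The limiting subdifferential $\partial f(x)$ consists of the limits of vectors $v_i\in\hat\partial f(x_i)$ with $(x_i,f(x_i))\to(x,f(x))$, and by \cite[Proposition 4.6]{DIL} it satisfies
\begin{equation}\label{eq:slope}
\slof(x)=d(0,\partial f(x)).
\end{equation}

\subsection{Semi-algebraic functions}
A set is \emph{semi-algebraic} if it is a finite union of sets, each given by sign conditions on finitely many polynomials. We say that these polynomials \emph{describe} the set. A function is semi-algebraic if its epigraph is.

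\begin{definition}[Degree]
The \emph{degree} of a continuous semi-algebraic function $f\colon\R^n\to\R$ is the least degree of a nonzero polynomial $P$ satisfying $P(x,f(x))=0$ for all $x$.
\end{definition}

We use the following standard facts \cite{BCR}. A smooth semi-algebraic function on a semi-algebraic manifold has finitely many critical values. Any semi-algebraic function is $C^1$ off a semi-algebraic set of smaller dimension. A nonempty semi-algebraic set $S$ satisfies $\dim(\cl S\setminus S)<\dim S$. Finally, if a semi-algebraic subset of $\R^n\times\R$ has finite fibers over $\R$, then after removing finitely many fibers it is a finite disjoint union of graphs of $C^1$ maps on open intervals. We also need the bound of \cite{Mil}.

\begin{theorem}[Milnor's bound]\label{thm:milnor}
The common zero set in $\R^n$ of polynomials of degree at most $k$, where $k\ge1$, has at most $k(2k-1)^{n-1}$ connected components.
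\end{theorem}

The next lemma is standard, and we include its short proof.

\begin{lemma}[Boundary limits]\label{lem:limit}
Let $\omega\colon(0,\eps_0)\times\R\to[0,1]$ be semi-algebraic. Then for all but finitely many $t$, the value $\omega(\eps,t')$ has a limit as $(\eps,t')\to(0,t)$.
\end{lemma}

\begin{proof}
The discontinuities of $\omega$ form a set of dimension at most one, so they accumulate at only finitely many points $(0,t)$. At any other point $(0,t)$, the function is continuous on small half-disks, and its set of cluster values is therefore connected. The triples $(0,t,c)$, with $c$ a cluster value, lie in the closure of the graph of $\omega$ but not in the graph. Hence they form a set of dimension at most one. So for all but finitely many $t$ the set of cluster values is finite and connected, and is thus a single point.
\end{proof}

\section{An upper bound on the length}\label{sec:upper}

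From now on $n\ge2$. Consider a polynomial $Q(x,z)$ on $\R^n\times\R$ whose gradient does not vanish on $\{Q=0\}$. We regard the slices $\{x:Q(x,t)=0\}$ as a hypersurface moving with time $t$. Its largest normal speed in the ball of radius two is
\[
w_Q(t):=\sup\Big\{\frac{|\partial_zQ(x,t)|}{\|\nabla_xQ(x,t)\|}:\ Q(x,t)=0,\ \|x\|\le2\Big\}\in[0,+\infty],
\]
where $\sup\emptyset:=0$.

\begin{lemma}[Total speed of an algebraic hypersurface]\label{lem:speed}
If $Q$ is as above and has degree at most $d\ge1$, then $\int_\R w_Q(t)\,dt\le6n(8d)^n$.
\end{lemma}

\begin{proof}
Let $T$ be the finite set of critical values of $z$ on $\{Q=0\}$. For $t\notin T$ we have $\nabla_xQ\ne0$ on the slice at time $t$. Hence
\[
M_t:=\{x:\ Q(x,t)=0,\ \partial_zQ(x,t)\ne0,\ \|x\|<3\}
\]
is a manifold. For $a\in\R^n$ define
\[
\Phi_a(x,t):=\log\Big((9-\|x\|^2)\frac{|\partial_zQ(x,t)|}{\|\nabla_xQ(x,t)\|}\Big)+\langle a,x\rangle .
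\]
For each $t\notin T$ and almost every $a$, the function $\Phi_a(\cdot,t)$ has only nondegenerate critical points on $M_t$ \cite[Chapter 1, \S7]{GP}. The exceptional pairs $(a,t)$ form a semi-algebraic set, because the derivatives of $\Phi_a$ are rational. By Fubini's theorem we can fix $a$ with $\|a\|\le1/50$ for which the exceptional $t$ form a null set, and hence a finite one. Add them to $T$.

Let $\Theta$ be the set of pairs $(x,t)$ such that $t\notin T$ and $x$ is a critical point of $\Phi_a(\cdot,t)$ on $M_t$. This set is semi-algebraic with finite fibers. After enlarging $T$ by finitely many points, it is a finite disjoint union of graphs of $C^1$ curves $\theta_k$. Differentiating the identity $Q(\theta_k(t),t)=0$ gives
\[
|\partial_zQ|\le\|\nabla_xQ\|\,\|\dot\theta_k(t)\|\qquad\text{at }(\theta_k(t),t).
\]
Suppose $t\notin T$ and $w_Q(t)>0$. The function $\exp\Phi_a(\cdot,t)$, extended by zero, is continuous on the compact set $\{x:Q(x,t)=0,\ \|x\|\le3\}$. It therefore attains its maximum in $M_t$, at some point $\theta_k(t)$. This yields $5e^{-2/50}w_Q(t)\le9e^{3/50}\|\dot\theta_k(t)\|$, and so $w_Q(t)\le2\|\dot\theta_k(t)\|$. Computing the variation of each coordinate by counting preimages, we obtain
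\begin{equation}\label{eq:count}
\int w_Q\le2\sum_k\int\|\dot\theta_k\|\le2\sum_{i=1}^n\int_{-3}^3\#\big(\Theta\cap\{x_i=c\}\big)\,dc .
\end{equation}

The vector field $G:=(9-\|x\|^2)\,\partial_zQ\,\|\nabla_xQ\|^2\,\nabla_x\Phi_a$ is polynomial, of degree at most $3d-1$. Let $Z$ be the common zero set of $Q$ and the $2\times2$ minors of the matrix $[\nabla_xQ,\,G]$. These equations have degree at most $4d$, and $\Theta$ is the intersection of $Z$ with the open set $\{\|x\|<3,\ \partial_zQ\ne0,\ z\notin T\}$. For all but finitely many $c$, the set $\Theta\cap\{x_i=c\}$ is finite, and so consists of isolated points of $Z\cap\{x_i=c\}$. Theorem~\ref{thm:milnor}, applied in the $n$-dimensional hyperplane $\{x_i=c\}$, bounds their number by $\frac12(8d)^n$. Now \eqref{eq:count} gives the result.
\end{proof}

We will apply this estimate in two settings.
\begin{enumerate}
\item[(A)] The function $f\colon\R^n\to\R$ is continuous and semi-algebraic, of degree at most $D$. Here we put $d:=2D$.
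\item[(B)] The function $f\colon\R^n\to\R\cup\{+\infty\}$ is lsc, and $\epi f$ is described by polynomials $P_1,\dots,P_s$ whose degrees sum to at most $D\ge1$. Here we put $d:=4D$.
\end{enumerate}

\begin{lemma}[Smoothing the epigraph]\label{lem:smooth}
In either setting, there are polynomials $Q_\eps$ of degree at most $d$, defined for small $\eps>0$ and depending polynomially on $\eps$, with the following properties. The gradient $\nabla Q_\eps$ does not vanish on $\{Q_\eps=0\}$. Whenever $p$ is a strict local minimizer on $\epi f$ of a $C^1$ function $g$ with $\nabla g(p)\ne0$, there are points $p_\eps\to p$ such that $Q_\eps(p_\eps)=0$ and $\nabla Q_\eps(p_\eps)$ is parallel to $\nabla g(p_\eps)$.
\end{lemma}

\begin{proof}
In setting (A), let $P$ be a nonzero polynomial of degree at most $D$ vanishing on the graph, and put $Q_\eps:=P^2-\eps$. Small $\eps>0$ are regular values of $P^2$.

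In setting (B), put $S_\eps:=\prod_i(P_i^2-\eps)^2$. The pairs $(\eps,c)$ with $c$ a critical value of $S_\eps$ form a semi-algebraic set of dimension at most one. Hence there is an integer $\nu>2s$ such that $\eps^\nu$ is a regular value of $S_\eps$ for all small $\eps>0$. Put $Q_\eps:=S_\eps-\eps^\nu$.

Given $p$ and $g$, take a closed ball $U$ around $p$ such that $p$ is the unique minimizer of $g$ on $U\cap\epi f$. We will find open sets $\Omega_\eps$ for which the sets
\[
E_\eps:=U\cap\Omega_\eps\cap\{Q_\eps\ge0\}
\]
are compact, satisfy $d(p,E_\eps)\to0$, and have all their cluster points as $\eps\downarrow0$ in $\epi f$. This suffices. Indeed, minimizers $p_\eps$ of $g$ on $E_\eps$ then converge to $p$. For small $\eps$ they are local minimizers of $g$ on $\{Q_\eps\ge0\}$ with $\nabla g(p_\eps)\ne0$, and the Lagrange multiplier rule applies.

In setting (A), take $\Omega_\eps:=\{(x,z):z>f(x)\}$. Since $Q_\eps<0$ on the graph, $E_\eps$ is compact. Since $\Omega_\eps\cap\{P\ne0\}$ is dense in $\epi f$, we have $d(p,E_\eps)\to0$.

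In setting (B), let $I:=\{i:P_i(p)=0\}$, and shrink $U$ so that the other polynomials $P_i$ do not vanish on it. Take $\Omega_\eps:=\{P_i^2<\eps\text{ for all }i\in I\}$. Since $Q_\eps<0$ on the boundary of $\Omega_\eps$, the set $E_\eps$ is compact. It contains $p$ for small $\eps$, because $\nu>2s$. At any cluster point all the $P_i$ have the same signs as at $p$, so that point lies in $\epi f$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Every curve of near-maximal slope lying in the closed unit ball has length at most $6n(16D)^n$ in setting {\rm(A)}, and at most $6n(32D)^n$ in setting {\rm(B)}.
\end{theorem}

\begin{proof}
Define the upper-semicontinuous function
\[
w^*(t):=\limsup_{\eps\downarrow0,\ t'\to t}w_{Q_\eps}(t').
\]
Apply Lemma~\ref{lem:limit} to $w_{Q_\eps}/(1+w_{Q_\eps})$, read as $1$ where $w_{Q_\eps}=+\infty$. It shows that $w^*(t)=\lim_{\eps\downarrow0}w_{Q_\eps}(t)$ for all but finitely many $t$. Fatou's lemma and Lemma~\ref{lem:speed} then give $\int w^*\le6n(8d)^n$.

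Let $\|x\|<2$ and $v\in\hat\partial f(x)$. Choose a $C^1$ function $h$ with $\nabla h(x)=v$ such that $f-h$ has a strict local minimum at $x$. Apply Lemma~\ref{lem:smooth} with $p=(x,f(x))$ and $g(x',z)=z-h(x')$. At the resulting points $(x_\eps,z_\eps)$ we have
\[
|\partial_zQ_\eps|/\|\nabla_xQ_\eps\|=1/\|\nabla h(x_\eps)\|,
\]
and consequently $w^*(f(x))\ge1/\|v\|$. By upper-semicontinuity the same inequality holds for $v\in\partial f(x)$. Thus \eqref{eq:slope} gives $w^*(f(x))\ge1/\slof(x)$.

Now let $\gamma$ be a curve of near-maximal slope in the unit ball, and put $\varphi:=f\circ\gamma$. At almost every time with $\dot\gamma\ne0$ we have $\varphi'<0$ and
\[
\|\dot\gamma\|\le|\varphi'|/\slof(\gamma)\le|\varphi'|\,w^*(\varphi).
\]
The monotone function $\varphi$ is injective on the set where $\varphi'<0$. A change of variables therefore bounds the length of $\gamma$ by $\int w^*$.
\end{proof}

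\section{Long curves for analytic functions}\label{sec:nash}

This section proves the lower bound in \eqref{eq:main}, in the following stronger form.

\begin{theorem}[No short way down]\label{thm:nash}
For all $n\ge2$ and $D\ge44$, there exist a real-analytic semi-algebraic function $f\colon\R^n\to\R$ of degree at most $D$, with no critical points, and parallel hyperplanes $H_0,H_1$ with the following properties.
\begin{description}
\item[Length:] Every descent path from $H_0$ to $H_1$ has length at least $\frac12(D/16)^n$.
\item[Crossing:] The solutions of $\dot\gamma=-\nabla f(\gamma)$ starting in some nonempty relatively open subset of $H_0$ reach $H_1$ without leaving the unit ball.
\end{description}
\end{theorem}

Put $k:=\lfloor(D-15)/8\rfloor$, so that $k\ge3$ and $k\ge D/16$. We build a staircase with $k$ nearly flat steps and place a maze of length $k^{n-1}$ on each step. The position within a maze will be measured by the sum of one coordinate and the function value. This lets a single formula of degree $O(k)$ describe all $k$ mazes. In this section, points of $\R^n$ are written $(x,y)\in\R^{n-1}\times\R$.

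\subsection{The staircase}
Consider the $m:=2k+1$ affine functions
\[
\ell_{2j}(y):=-6j\quad(0\le j\le k),\qquad\ell_{2j+1}(y):=-3y+12j+6\quad(0\le j<k).
\]
Let $\one\in\R^m$ be the vector of ones. For $w\ge0$, let $\Lambda(y,w)$ be the middle eigenvalue, that is, the $(k+1)$st largest, of the matrix
\[
A(y,w):=\diag\big(\ell_0(y),\dots,\ell_{2k}(y)\big)+w\one\one^T.
\]
With $\Pi(y,z):=\prod_i(z-\ell_i(y))$, the characteristic polynomial is
\begin{equation}\label{eq:char}
\det(zI-A(y,w))=\Pi(y,z)-w\,\partial_z\Pi(y,z).
\end{equation}
The function $\Lambda$ is continuous and semi-algebraic. By Weyl's inequalities it is nonincreasing in $y$, and it is nondecreasing and $m$-Lipschitz in $w$.

\begin{lemma}[Staircase]\label{lem:stair}
On the set $\{w>0\}$, the function $\Lambda$ is analytic and satisfies $\partial_y\Lambda<0$. Moreover, for $0\le j\le k$, $|y-6j|<2$, and $w>0$, we have
\[
\Lambda(y,0)=-6j<\Lambda(y,w).
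\]
\end{lemma}

\begin{proof}
Let $w>0$. An eigenvector $\xi$ with eigenvalue $z$ satisfies
\[
(\ell_i(y)-z)\xi_i+w\langle\one,\xi\rangle=0\qquad\text{for all }i.
\]
The set $J:=\{i:\ell_i(y)=z\}$ contains at most one even and one odd index. If the eigenspace had dimension at least two, it would contain a nonzero vector orthogonal to $\one$, and $J$ would be nonempty. The equation for an index $i\in J$ would then make every eigenvector orthogonal to $\one$, and hence supported on $J$. Such vectors form a space of dimension at most one, a contradiction. So the eigenvalues are simple and $\Lambda$ is analytic.

For a unit eigenvector we have $\partial_y\Lambda=-3\sum_{i\text{ odd}}\xi_i^2$. If this vanished, the equation for $i=1$ would give $\langle\one,\xi\rangle=0$. Then $\xi$ would be supported on the even index in $J$, which is incompatible with $\langle\one,\xi\rangle=0$.

Now let $|y-6j|<2$. Then $\ell_{2i+1}(y)>-6j$ for $i\ge j$, and $\ell_{2i+1}(y)<-6j$ for $i<j$. So $-6j$ is a simple root of $\Pi(y,\cdot)$ with exactly $k$ roots above it, and $\Lambda(y,0)=-6j$. By \eqref{eq:char}, it is not an eigenvalue for any $w>0$. This gives the strict inequality.
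\end{proof}

\subsection{The maze}
Let $T_{k+2}$ be the Chebyshev polynomial of degree $k+2$, and put
\[
\psi(t):=T_{k+2}\Big(t\cos\frac{\pi}{k+2}\Big),\qquad v(u):=\frac{2u}{1+u^2}.
\]
The interval $[-1,1]$ splits into $k$ intervals, each of which $\psi$ maps monotonically onto $[-1,1]$. Moreover $\psi'(\pm1)=0$. The function $v$ takes values in $[-1,1]$ and maps this interval increasingly onto itself. For $x\in\R^{n-1}$ and $u\in\R$ define
\[
\Delta(x,u):=\sum_{i=1}^{n-2}\big(x_i-\psi(x_{i+1})\big)^2+\big(x_{n-1}-\psi(v(u))\big)^2,\qquad
W:=(1+v(u))\frac{\Delta}{1+\Delta}.
\]

\begin{lemma}[Maze]\label{lem:maze}
The function $W$ has the following properties.
\begin{enumerate}
\item[(a)] We have $0\le W\le2$ and $W(\cdot,-1)=0$, and $\partial_uW$ is bounded.
\item[(b)] If $\nabla_xW=0$ at a point, then $\partial_uW=0$ there.
\item[(c)] If $x\in[-1,1]^{n-1}$ and $|x_i|=1$, then $x_i\,\partial_{x_i}W(x,u)\ge0$.
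\item[(d)] We have $W=W_1/W_2$ for polynomials $W_1,W_2$ of degree at most $6k+14$, with $W_2>0$.
\item[(e)] Put $K:=k^{n-1}$. There exist $\beta>0$, points $-1<u_1<\dots<u_K=1$, and alternating signs $s_i\in\{\pm1\}$ such that $W(x,u_i)<\beta$ implies $|x_1-s_i|\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that $v'$ is bounded and that $|\partial_u\Delta|$ is at most a constant times $\sqrt\Delta$.

For (b), the equations $\partial_{x_1}\Delta=0,\dots,\partial_{x_{n-1}}\Delta=0$ successively force each square in $\Delta$ to vanish. So $\nabla_xW=0$ implies $W=0$, and the point is a minimizer of $W$.

For (c), the equality $\psi'(\pm1)=0$ gives $\partial_{x_i}\Delta=2(x_i-\psi(t))$ for some $t\in[-1,1]$.

For (d), the function $\widetilde\Delta:=(1+u^2)^{2k+4}\Delta$ is a polynomial of degree at most $6k+12$. Take $W_1:=(1+u)^2\widetilde\Delta$ and $W_2:=(1+u^2)\big((1+u^2)^{2k+4}+\widetilde\Delta\big)$.

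For (e), the $(n-1)$-fold iterate of $\psi$, composed with $v$, takes alternating values $s_i=\pm1$ at points $-1=u_0<u_1<\dots<u_K=1$. For $i\ge1$ we have $1+v(u_i)>0$, so $\Delta(x,u_i)$ is small when $W(x,u_i)$ is. By continuity of $\psi$, the coordinates $x_{n-1},\dots,x_1$ are then close to the successive iterates of $v(u_i)$. In particular $x_1$ is close to $s_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nash}}
Choose $\eta>0$ with $2m\eta\le1/8$ and $m\eta\sup|\partial_uW|\le1/2$. By Lemma~\ref{lem:stair} and compactness, we can then choose $\eps>0$ with $m\eps\le1/8$ and
\begin{equation}\label{eq:eps}
-6j+m\eps<\Lambda(y,\eta\beta)\qquad\text{whenever }1\le j\le k\text{ and }|y-6j|\le3/2.
\end{equation}
Define $F(x,y)$ to be the solution $z$ of the equation
\begin{equation}\label{eq:F}
z=\Lambda\big(y,\ \eps+\eta\,W(x,y+z)\big).
\end{equation}
The right-hand side is $\frac12$-Lipschitz in $z$, so the solution exists and is unique. The function $F$ is semi-algebraic, and it is analytic by the implicit function theorem. It satisfies
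\begin{equation}\label{eq:close}
0\le F(x,y)-\Lambda(y,0)\le1/4 .
\end{equation}
By \eqref{eq:char}, its graph lies in the zero set of $W_2\Pi-(\eps W_2+\eta W_1)\partial_z\Pi$, where $W_1$ and $W_2$ are evaluated at $(x,y+z)$. This polynomial is positive for large $z$ when $(x,y)$ is fixed, and its degree is at most $8k+15\le D$.

Put $\kappa:=1-\eta\,\partial_w\Lambda\,\partial_uW\ge1/2$. Differentiating \eqref{eq:F} gives
\begin{equation}\label{eq:grad}
\kappa\,\nabla_xF=\eta\,\partial_w\Lambda\,\nabla_xW,\qquad\kappa\,\partial_yF=\partial_y\Lambda+\eta\,\partial_w\Lambda\,\partial_uW .
\end{equation}
If $\nabla_xF=0$, then $\partial_w\Lambda\,\partial_uW=0$ by Lemma~\ref{lem:maze}(b), and hence $\partial_yF<0$. So $F$ has no critical points.

\begin{claim}\label{cl:long}
Along any descent path of $F$ from $\{y=4\}$ to $\{y=6k+2\}$, the total variation of $x_1$ is at least $k^n$.
\end{claim}

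\begin{proof}
For $1\le j\le k$, let $b_j$ be the first time with $y=6j+3/2$, and let $a_j$ be the last earlier time with $y=6j-3/2$. The intervals $[a_j,b_j]$ are disjoint, and $|y-6j|\le3/2$ on $[a_j,b_j]$.

By \eqref{eq:close}, the continuous quantity $u:=y+F(x,y)$ is less than $-1$ at $a_j$ and greater than $1$ at $b_j$. Pick $\tau\in[a_j,b_j]$ at which $u=-1$. At this time $W=0$, and so $F\le-6j+m\eps$. Since the path descends, throughout $[\tau,b_j]$ we have
\[
\Lambda(y,\eta W(x,u))\le F(x,y)\le-6j+m\eps .
\]
By \eqref{eq:eps}, it follows that $W(x,u)<\beta$ on $[\tau,b_j]$. During this interval $u$ passes through $u_1,\dots,u_K$ in order. By Lemma~\ref{lem:maze}(e), the variation of $x_1$ on it is at least $\frac32(K-1)\ge K$. Summing over $j$ proves the claim.
\end{proof}

Let $S:=\diag(2,\mu,\dots,\mu)$, where $\mu$ is so large that $S^{-1}$ maps the box
\[
B:=[-1,1]^{n-1}\times[2,6k+2]
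\]
into the unit ball. Define $f:=F\circ S$, and let $H_0$ and $H_1$ be the images under $S^{-1}$ of $\{y=4\}$ and $\{y=6k+2\}$. Claim~\ref{cl:long} gives the length property.

The map $S$ carries gradient trajectories of $f$ to solutions of $\dot p=-S^2\nabla F(p)$. Consider a solution starting in $[-1,1]^{n-1}\times\{4\}$. By \eqref{eq:grad} and Lemma~\ref{lem:maze}(c), the vector field never points out of the cylinder $[-1,1]^{n-1}\times\R$. Being smooth, it leaves this cylinder forward invariant (Nagumo's theorem). By \eqref{eq:close}, we have $F<0$ at the starting point and $F\ge0$ wherever $y\le2$. So $y>2$ along the solution. Finally, the solution cannot remain in the compact set $B$ forever, because $F$ has no critical points. It therefore reaches $\{y=6k+2\}$ inside $B$. This proves the crossing property, and with it the theorem.\qed

\medskip
Theorems~\ref{thm:upper} and~\ref{thm:nash} together give the estimate announced in the introduction.

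\begin{corollary}[Sharp growth of the length]
For all $n\ge2$ and $D\ge44$, we have $\frac12(D/16)^n\le N(n,D)\le6n(16D)^n$.
\end{corollary}

\begin{remark}[Other notions of descent]
The length property makes no reference to slope. It applies to any descending flow that carries a point from $H_0$ to $H_1$, for example a gradient flow in another Riemannian metric. It also shows that a polygonal descent path from $H_0$ to $H_1$ inside the unit ball has at least $\frac14(D/16)^n$ segments.
\end{remark}

\section{Long curves for piecewise linear functions}\label{sec:pl}

A continuous function $F\colon\R^n\to\R$ is \emph{piecewise linear} if there is a finite list of affine functions, its \emph{pieces}, such that $F$ agrees with one of them at each point. A function with at most $D$ pieces is Lipschitz and semi-algebraic, of degree at most $D$. So Theorem~\ref{thm:upper} applies to it. We show that the exponent there remains optimal.

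\begin{theorem}[Long polygonal curves]\label{thm:pl}
For every $n\ge2$ and $\delta>0$, there is a constant $c>0$ with the following property. For each $D\ge1$, some piecewise linear function on $\R^n$ with at most $D$ pieces has a steepest descent curve in the unit ball of length at least $cD^{n-\delta}$. After reparametrization, this curve is also a curve of near-maximal slope.
\end{theorem}

\subsection{Valleys}
In this section, points of $\R^{n+1}$ are written $(x,y,z)\in\R\times\R^{n-1}\times\R$, with $z$ the function value. The symbol $|y|$ denotes the maximum norm. The \emph{translate} of a function by a vector in $\R^{n+1}$ is obtained by translating its graph.

\begin{definition}[Valleys and blocks]
A \emph{valley} of a piecewise linear function $F$ is a polygonal path $\Gamma$ in the graph of $F$ that satisfies the following conditions.
\begin{enumerate}
\item[(a)] The coordinate $z$ strictly decreases along $\Gamma$.
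\item[(b)] Each edge $e$ has the form $\{(x,y_e(x),z_e(x)):x\in I_e\}$, with $y_e,z_e$ affine and $I_e$ an interval.
\item[(c)] For some $c_0>0$, every edge $e$, and all but finitely many $\bar x\in I_e$, we have
\[
F(x,y)\ge z_e(x)+c_0|y-y_e(x)|\qquad\text{for all }(x,y)\text{ near }(\bar x,y_e(\bar x)).
\]
\end{enumerate}
We write $V(\Gamma)$ for the total variation of $x$ along $\Gamma$.

A valley is a \emph{block of width $R$ and size $r$} if it runs from $\{x=-R\}$ to $\{x=R\}$ inside $\{|x|\le R,\ |y|\le r,\ |z|\le r\}$, and any two of its points with $x=x'=\pm R$ satisfy $|z-z'|\le|y-y'|$.
\end{definition}

Compressing the $y$-directions turns a valley into a steepest descent curve.

\begin{lemma}[Compression]\label{lem:compress}
Let $\Gamma$ be a block of $F$ of width $R$. For small $\eta>0$, the function $f(x,y):=F(2Rx,y/\eta)$ has a steepest descent curve in the unit ball of length at least $V(\Gamma)/(2R)$. This curve can be reparametrized as a curve of near-maximal slope.
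\end{lemma}

\begin{proof}
Let $\gamma$ be the image of $\Gamma$ under the map $(x,y,z)\mapsto(x/(2R),\eta y)$. It has the stated length and lies in the unit ball for small $\eta$. Fix an edge of $\gamma$, coming from an edge $e$ of $\Gamma$. Let $\tau$ be its unit direction, and let $\rho>0$ be the rate at which $f$ decreases along it. Then $\rho\le2R|z_e'|$ for every $\eta$.

Let $\alpha$ be the affine function with gradient $-\rho\tau$ that agrees with $f$ on the edge. If $c_0/\eta\ge2R\sqrt n\,|z_e'|$, then near all but finitely many points of the edge we have
\[
\alpha(x,y)\le z_e(2Rx)+\rho\sqrt n\,|y-\eta y_e(2Rx)|\le f(x,y).
\]
At these points $|\nabla f|\le\rho$.

Discard finitely many more points, so that every piece agreeing with $f$ at a remaining point agrees with $f$ on the whole edge. Near a remaining point, $f$ is a continuous selection of pieces that all decrease at rate $\rho$ in the direction $\tau$. Hence $|\nabla f|\ge\rho$ on a neighborhood of that point. So $\slof=|\nabla f|=\rho$ almost everywhere on the edge. Traversing each edge at unit speed gives a steepest descent curve, and traversing it at speed $\rho$ gives a curve of near-maximal slope.
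\end{proof}

The next lemma joins $K$ translates of a block into one block. Its point is the control it gives over the new pieces.

\begin{lemma}[Stacking]\label{lem:stack}
Let $\Gamma$ be a block of $F$ of width $R$ and size $r$. Fix an integer $K\ge2$, reals $\sigma\in(1,2]$ and $\lambda\ge8r/(\sigma-1)$, and a vector $w\in\R^{n-1}$ with $|w|=1$. Put $v:=3\lambda(0,w,-1)$. Then there is a piecewise linear function $F'$ with a block $\Gamma'$ of width $R+1$ and size $3K\lambda$ such that $V(\Gamma')\ge KV(\Gamma)$.

Moreover, there are a set $\mathcal A$ of at most $8(n-1)$ affine functions, each with $y$-gradient equal to $\pm\sigma$ times a coordinate vector, and a set $\mathcal B$ of at most nine affine functions of $x$ alone, with the following property. Every piece of $F'$ is the translate by $jv$ of a function $\ell+b$, where $0\le j<K$, $b\in\mathcal B$, and $\ell$ is either a piece of $F$ or a member of $\mathcal A$.
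\end{lemma}

\begin{proof}
Put $p^-:=(-R-1,-\lambda w,\lambda)$ and $p^+:=(R+1,\lambda w,-\lambda)$. The \emph{forward strand} consists of the segment from $p^-$ to the start of $\Gamma$, then $\Gamma$ itself, then the segment from the end of $\Gamma$ to $p^+$. The \emph{return strand} is the segment from $p^+$ to $p^-+v$. Let $\Gamma'$ be the concatenation of the translates of these two strands by $jv$ for $0\le j<K$, with the last return strand omitted.

Since $\lambda>r$, the coordinate $z$ strictly decreases along $\Gamma'$. The claims about width, size, and variation are clear. Points of $\Gamma'$ with $|x|=R+1$ satisfy $y=-zw$, so any two of them satisfy $|z-z'|=|y-y'|$. It remains to make $\Gamma'$ a valley. The \emph{parts} of $\Gamma'$ are the $K$ translates of $\Gamma$ and the connecting segments.

\emph{Step 1: the strands are separated.} Put $\theta(x):=\min\{1,R+1-|x|\}$. Repeat the construction of $\Gamma'$ with $\Gamma$ replaced by the segment $[-R,R]\times\{(0,0)\}$. To each point $(x,y,z)$ of a strand there then corresponds a point $(x,\bar y,\bar z)$ of the new strand, and
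\[
\bar y=-\bar zw,\qquad|y-\bar y|\le r\theta(x),\qquad|z-\bar z|\le r\theta(x).
\]
On the $j$th forward strand we have $|\bar z+3j\lambda|=(1-\theta(x))\lambda$. On the $j$th return strand we have $\bar z+3j\lambda\in[-2\lambda,-\lambda]$. Hence two points with the same $x$ on different strands satisfy $|\bar z-\bar z'|\ge\lambda\theta(x)$, and therefore
\begin{equation}\label{eq:sep}
\sigma|y-y'|-|z-z'|\ge(\sigma-1)|\bar z-\bar z'|-6r\theta(x)\ge2r\theta(x).
\end{equation}

\emph{Step 2: a function for each part.} For a part $e$, let $I_e$ be its projection on the $x$-axis. If $e$ is a connecting segment, put
\[
G_e(x,y):=z_e(x)+\sigma|y-y_e(x)|.
\]
If $e=\Gamma+jv$, let $G_e$ be the translate by $jv$ of $\max\{F(x,y),\ \sigma|y|-4r\}$. On $\Gamma$ we have $\sigma|y|-4r\le-2r<z$. So in both cases $e$ is a valley of $G_e$. We claim that
\begin{equation}\label{eq:above}
G_e(x,y')>z'\qquad\text{for all }(x,y',z')\in\Gamma'\setminus e\text{ with }x\in I_e .
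\end{equation}

Suppose first that $e$ is a connecting segment, and let $(x,y,z)\in e$. Then $z\ne z'$, and it suffices to show $\sigma|y-y'|>|z-z'|$. If $\theta(x)=0$, this follows from $|y-y'|=|z-z'|$. If $\theta(x)>0$ and the two points lie on different strands, it follows from \eqref{eq:sep}. If they lie on the same strand, then $x=\pm R$ and both belong to one translate of $\Gamma$. The inequality then follows from the definition of a block.

Suppose next that $e=\Gamma$. The point in \eqref{eq:above} lies on another strand, so $|\bar z'|\ge\lambda$ and
\[
\sigma|y'|-4r-z'\ge(\sigma-1)|\bar z'|-7r>0.
\]
The same computation, after translation by $-jv$, applies to $\Gamma+jv$. This proves \eqref{eq:above}.

\emph{Step 3: gluing.} For $M>0$ and a part $e$, consider the function
\[
G_e(x,y)+M\,d(x,I_e)-z
\]
on $\Gamma'$. It vanishes on $e$. Subdivide $\Gamma'$ so that $G_e-z$ and $d(x,I_e)$ are affine on each segment and $e$ is a union of segments. By \eqref{eq:above}, for large $M$ the displayed function is positive at every vertex outside $e$. It is then positive on all of $\Gamma'\setminus e$. Fix one $M$ that works for all parts, and define
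\[
F':=\min_e\big(G_e+M\,d(x,I_e)\big).
\]
Then $\Gamma'$ lies in the graph of $F'$. Near any point belonging to only one part $e$, the minimum is attained by that part, so $F'\ge G_e$ there. Thus $\Gamma'$ is a valley of $F'$.

Up to translation by the vectors $jv$, there are three connecting segments and one term $\sigma|y|-4r$. Each contributes $2(n-1)$ functions to $\mathcal A$. There are four distinct intervals $I_e$, and the pieces of the functions $M\,d(x,I_e)$ form $\mathcal B$.
\end{proof}

\subsection{The construction in the plane}
Stacking $m$ times multiplies $V$ by $K^m$. To save pieces, we stack alternately in the two directions $w=\pm1$. A piece with $y$-slope exactly $\pm1$ would be invariant under every second translation, and would have only $K^{m/2}$ translates. Lemma~\ref{lem:stack}, however, requires slopes strictly larger than one in absolute value. We choose the excess so that most of the unwanted translations duplicate the others.

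\begin{proposition}[Planar blocks]\label{prop:plane}
Fix an integer $h\ge1$, and put $L:=2\cdot3^h$ and $m:=hL$. There is a constant $C$, depending only on $h$, such that for every $K\ge2$ some piecewise linear function on $\R^2$ with at most $CK^{m/2+L}$ pieces has a block $\Gamma$ of width $m+1$ with $V(\Gamma)\ge K^m$.
\end{proposition}

\begin{proof}
Split $\{1,\dots,m\}$ into $h$ consecutive groups of $L$ indices. Put $T:=4K$ and $\mu_0:=0$. For $l$ in the $g$th group, define
\[
q_l:=3^{h-g},\qquad\mu_l:=\mu_{l-1}+3q_l,\qquad\lambda_l:=T^{\mu_l},\qquad
\sigma_l:=\frac{1+T^{-q_l}}{1-T^{-q_l}},\qquad w_l:=(-1)^l .
\]
Start with $F_0:=-x+\sigma_1|y|$. The segment from $(-1,0,1)$ to $(1,0,-1)$ is a block of $F_0$ of width and size one.

For $l=1,\dots,m$, obtain $F_l$ from $F_{l-1}$ by Lemma~\ref{lem:stack} with parameters $K,\sigma_l,\lambda_l,w_l$. This is legitimate: we have $1<\sigma_l\le2$, the previous block has size at most $3KT^{\mu_{l-1}}$, and
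\[
(\sigma_l-1)\lambda_l\ge2T^{2q_l}\,T^{\mu_{l-1}}\ge24K\,T^{\mu_{l-1}} .
\]
The final block has width $m+1$ and variation at least $K^m$.

We now count pieces. Let $v_l,\mathcal A_l,\mathcal B_l$ be the objects from the $l$th application of the lemma, and add the two pieces of $F_0$ to $\mathcal A_1$. For every piece of $F_m$ there is an index $l$ such that the piece is the translate of
\[
\ell+b_l+\dots+b_m\qquad(\ell\in\mathcal A_l,\ b_i\in\mathcal B_i)
\]
by a vector $\sum_{i\ge l}j_iv_i$ with $0\le j_i<K$. The number of choices of $l$, $\ell$, and the $b_i$ is bounded in terms of $h$. Fix one choice. It suffices to show that it has at most $(2K)^{m/2+L}$ distinct translates.

The $y$-slope of $\ell$ is $\varsigma=\pm\sigma_l$, and translation by $v_i$ adds the constant $-3\lambda_i(1+\varsigma w_i)$. Call an index $i$ \emph{major} if $\varsigma w_i>0$ and \emph{minor} otherwise. These are the two parity classes. Since $1-\sigma_l=-T^{-q_l}(1+\sigma_l)$, the total constant added is $-3(1+\sigma_l)$ times
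\begin{equation}\label{eq:sum}
\sum_{i\ge l\text{ major}}j_i\,T^{\mu_i}\;-\sum_{i\ge l\text{ minor}}j_i\,T^{\mu_i-q_l}.
\end{equation}

Let $l$ lie in group $g$, and let $i$ be a minor index in a group $g'>g$. Consecutive exponents $\mu_i$ in group $g'$ differ by $3^{h-g'+1}$, and $q_l$ is this difference times the \emph{odd} number $\nu:=3^{g'-g-1}$. Unless $i$ is among the first $\nu$ indices of its group, we therefore have $\mu_i-q_l=\mu_{i-\nu}$, and the index $i-\nu\ge l$ is major.

So the second sum in \eqref{eq:sum} involves at most
\[
\frac L2+\sum_{g'=g+1}^h3^{g'-g-1}\le L
\]
powers of $T$ that do not occur in the first; the term $L/2$ accounts for group $g$ itself. The first sum involves at most $m/2$ powers. Hence \eqref{eq:sum} is a combination of at most $m/2+L$ fixed powers of $T$, with integer coefficients of absolute value less than $K$. It takes at most $(2K)^{m/2+L}$ values.
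\end{proof}

\subsection{Higher dimensions}
Each additional variable multiplies the variation by a factor comparable to the number of pieces.

\begin{lemma}[Lifting]\label{lem:lift}
Suppose that a piecewise linear function $F$ on $\R^n$ with at most $s$ pieces has a block $\Gamma$ of width $R$. Then for every $K\ge2$, some piecewise linear function on $\R^{n+1}$ with at most $9s+9(8n+1)K$ pieces has a block of width $R+1$ and variation at least $KV(\Gamma)$.
\end{lemma}

\begin{proof}
Introduce a new scalar variable $u$, regarded as an additional $y$-coordinate. Define
\[
\widetilde F(x,y,u):=\max\{F(x,y)-u,\ u\},\qquad\widetilde\Gamma:=\{(x,y,z/2,z/2):(x,y,z)\in\Gamma\}.
\]
Then $\widetilde\Gamma$ lies in the graph of $\widetilde F$. Near a point of an edge $e$ where condition (c) holds, put $a:=F(x,y)-z_e(x)\ge c_0|y-y_e(x)|$ and $u':=u-z_e(x)/2$. Then
\[
\widetilde F-z_e(x)/2=\max\{a-u',\ u'\}\ge\max\{a/2,\ |u'|\}.
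\]
So $\widetilde\Gamma$ is a valley. It is a block of width $R$, since $u$ equals the function value along it.

Apply Lemma~\ref{lem:stack} with $\sigma=2$, with $\lambda$ large, and with $w$ the unit vector in the $u$-direction. The pieces $\ell(x,y)-u$ of $\widetilde F$ are invariant under translation by $v$, so they give rise to at most $9s$ pieces. The piece $u$ and the at most $8n$ members of $\mathcal A$ give rise to at most $9(8n+1)K$ pieces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Choose $h$ with $4/(h+2)\le\delta$, and let $L$ and $m$ be as in Proposition~\ref{prop:plane}. For $K\ge2$ put $s:=K^{m/2+L}$. That proposition gives a function on $\R^2$ with $O(s)$ pieces and a block of variation at least
\[
K^m=s^{2h/(h+2)}\ge s^{2-\delta}.
\]
Apply Lemma~\ref{lem:lift} a total of $n-2$ times, each time with $s$ copies. We obtain a function on $\R^n$ with at most $C's$ pieces and a block of width $m+n-1$ and variation at least $s^{n-\delta}$. Here $C'$ depends only on $n$ and $h$. Lemma~\ref{lem:compress} then yields the required curve, of length at least $s^{n-\delta}/(2(m+n-1))$.

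Given a large $D$, take the largest $K$ with $C's\le D$. Then $s\ge2^{-(m/2+L)}D/C'$, which proves the theorem for such $D$. The finitely many remaining values of $D$ are covered by a nonconstant linear function, after decreasing $c$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BRSSS} J. Balogh, O. Regev, C. Smyth, W. Steiger, and M. Szegedy. Long monotone paths in line arrangements. \emph{Discrete Comput. Geom.}, 32:167--176, 2004.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BDL} J. Bolte, A. Daniilidis, and A. S. Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.

\bibitem{DK06} D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. \emph{Bull. London Math. Soc.}, 38:951--965, 2006.

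\bibitem{DK21} D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.}, 127:13--50, 2021.

\bibitem{DD} A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. \emph{Ann. Inst. Fourier}, 67, 2017. arXiv:1412.8581.

\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Curves of descent. \emph{SIAM J. Control Optim.}, 53:114--138, 2015. Statement numbers refer to arXiv:1212.1231.

\bibitem{GP} V. Guillemin and A. Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.

\bibitem{GBR} C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22(68):1--63, 2021.

\bibitem{GO} M. G\"urb\"uzbalaban and M. L. Overton. On Nesterov's nonsmooth Chebyshev--Rosenbrock functions. \emph{Nonlinear Anal.}, 75:1282--1289, 2012.

\bibitem{Ioffe} A. D. Ioffe. An invitation to tame optimization. \emph{SIAM J. Optim.}, 19:1894--1917, 2009.

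\bibitem{Kur} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{Mil} J. Milnor. On the Betti numbers of real varieties. \emph{Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{Nuij} W. Nuij. A note on hyperbolic polynomials. \emph{Math. Scand.}, 23:69--72, 1968.

\bibitem{RW} R. T. Rockafellar and R. J-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Zan} L. Zanotti. Bounds on the number of pieces in continuous piecewise affine functions. arXiv:2503.09525, 2025.

\end{thebibliography}

\end{document}
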